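# HOW MUCH OF THE DESIGN MATRIX DOES A HIGH-DIMENSIONAL CONFIDENCE INTERVAL NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The partitioned approach of Zheng et al. (2021) computes relaxed projections from small subsamples, but it still reads every entry of the $n\times p$ design. We ask how many entries must be read to obtain an interval of length $O(n^{-1/2})$ for one coefficient. For $p\ge n$, an $s$-sparse coefficient vector, and their condition on the precision matrix, the answer is $pn^{1/2}s^{1/4}$, up to logarithmic factors. Without that condition, and for $p\ge ns$, it is $p(\sqrt{sn}+s^2)$. The lower bounds hold for all adaptive procedures. The upper bounds are attained by intervals with exact asymptotic coverage that are asymptotically no longer than those based on all of the data. They rely on a randomized initial estimator whose errors cancel in linear functionals. We also show that reading whole rows and whole columns is strictly suboptimal: in the first setting, it requires $pn^{1/2}s^{1/2}$ entries.

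**Key words and phrases:** Adaptive sampling, big data, confidence intervals, de-biased estimator, lower bounds, scalability.

## 1. Introduction

De-biasing yields confidence intervals for individual coefficients in sparse regression (Zhang and Zhang (2014); van de Geer et al. (2014); Javanmard and Montanari (2014)). It combines an initial penalized estimator with a relaxed projection of one covariate on the others. For massive data sets, these computations can be divided among subsamples (Lee et al. (2017); Battey et al. (2018)).

Zheng et al. (2021) observed that the two ingredients have different data requirements. If the initial estimator uses all $n$ observations, blocks of slightly more than $s^2\log^2p$ observations suffice for the projections. This suggests a further question. If the projection needs so little data, how much does the interval itself need? The question matters when entries are costly to retrieve or measure, and one coefficient, such as a treatment effect, is of interest.

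Let $k$ be the smaller of the sparsity of the coefficient vector and the row sparsity of the precision matrix. A natural answer is to fit both ingredients on $m$ rows and then read the selected columns. The bias is of order $k/m$, up to logarithms, so about $pk\sqrt n$ entries are read. This count may appear unavoidable. There can be $k$ weak confounders that together shift the estimate by a standard error, each invisible until about $k\sqrt n$ of its entries have been seen. However, the confounders need not all be found. Only their total effect matters, and a total can be estimated from a probability sample.

We make three contributions. First, we construct an initial estimator that reads the equivalent of about $m\ge k^2$ rows, yet achieves on bounded linear functionals the usual error bound of a Lasso fitted to $km$ rows, when that many exist. Second, we use it to obtain intervals from about $p(\sqrt{kn}+k^2)$ entries, with no asymptotic increase in length. Third, we prove matching lower bounds, both under the precision matrix condition of Zheng et al. (2021) and with no such condition. We also prove that for $k\le n^{1/4}$, whole rows and columns cannot beat $pk\sqrt n$.

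Section 2 describes the method and its relation to earlier work. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2. Inference from a Partly Read Design

Consider the model
$$y=X\beta+\varepsilon, \tag{2.1}$$
where $X=(x_1,\dots,x_p)$ has $n$ independent $N(0,\Sigma)$ rows and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. The target is $\beta_1$. Write $\Theta=\Sigma^{-1}$ and $\ell=\log p$.

Fix $M\ge10$. For $s,d\ge2$, let $\mathcal M(s,d)$ be the set of parameters such that:

- $\sigma$ and the eigenvalues of $\Sigma$ lie in $[1/M,M]$;
- $\|\beta\|_2\le M$ and $\|\beta\|_0\le s$;
- every row of $\Theta$ has at most $d$ nonzero entries.

Taking $d=p$ removes the last restriction. We treat $M$, $s$ and $d$ as known, and put $k=\min(s,d)$.

A *procedure with budget $Q$* is given $y$ and $x_1$, and reads at most $Q$ other entries of $X$. Each request may depend on earlier answers and on independent randomization. We write $\|a\|_{(r)}=\max_{|A|\le r}\|a_A\|_2$. Unless stated otherwise, constants $c,C>0$ depend only on $M$, and asymptotic statements are uniform over the class.

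**1. Thresholded projections.** Suppose that $N$ rows are in use. Let $G=X^TX/N$, $\eta=1/(2M)$ and $q=1-\eta^2$, and let $T=O(\ell)$ be the least integer with $q^T\le p^{-10}$. For a vector $f$ and a level $\mu>0$, iterate
$$u_0=0,\qquad u_{t+1}=\operatorname{soft}\{u_t+\eta(f-Gu_t),\ \eta\mu\}, \tag{2.2}$$
where $\operatorname{soft}$ is coordinatewise soft thresholding. Denote $u_T$ by $b^\mu$ when $f=X^Ty/N$, and by $w_j^\mu$ when $f$ is the unit vector $e_j$.

These vectors approximate the Lasso and the projection direction of Javanmard and Montanari (2014). We take $\mu$ well above the usual level $\sqrt{\ell/N}$. Either vector can then be computed exactly from about $\mu^{-2}$ rows and $\mu^{-2}$ columns.

**2. A randomized initial estimator.** Suppose for now that $\|\beta\|_0\le k$. Given $m$, use the first $N=\min(n,\lceil km\ell^2\rceil)$ rows, and put
$$g(u)=\frac{X^T(y-Xu)}{N},\qquad \lambda=C_0\sqrt{\frac{\ell}{N}},\qquad \theta=6\lambda+\frac1{\sqrt{km}},$$
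where $C_0$ is a large constant. With fresh independent uniform variables $U_j$ on $(0,1)$, define the *thinned gradient*
$$\widetilde g_j(u)=\frac{g_j(u)\,I\{|g_j(u)|\ge t_j\}}{\min\{1,\,m\,g_j(u)^2\}},\qquad t_j=\max\Big(\theta,\sqrt{U_j/m}\Big). \tag{2.3}$$
This is unbiased for $g_j(u)$ whenever $|g_j(u)|\ge\theta$. Discarding column $j$ requires only about $t_j^{-2}$ of its entries, so the columns are read to random depths.

The thinning noise must be kept away from irrelevant coordinates. We therefore alternate between thinned gradient steps and de-biased tests of which coordinates to update.

*Step 1.* Compute $b^\mu$ with $\mu=m^{-1/2}$, and keep its $k$ entries of largest magnitude. Call the result $b^0$. Set $H=0\in\mathbb R^p$ and $\epsilon=1$.

*Step 2.* Let $S=\{j:|H_j|>\epsilon\}$. Perform $R=\lceil C\ell\rceil$ independent runs of
$$u_0=b^0,\qquad u_{t+1}=u_t+\eta\,\widetilde g(u_t)_S\quad(t<T), \tag{2.4}$$
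in which only coordinates in $S$ change. Call the endpoints $u^{(1)},\dots,u^{(R)}$.

*Step 3.* If $\epsilon\le2\theta$, return $\widetilde\beta=u^{(1)}$. Otherwise, halve $\epsilon$, redefine
$$H_j=\operatorname*{median}_{r\le R}\big\{u_j^{(r)}+(w_j^{\nu})^Tg(u^{(r)})\big\}-b_j^0,\qquad \nu=\frac{c_1}{k}, \tag{2.5}$$
where $c_1$ is a small constant, and return to Step 2.

The vector $H$ is never formed in full. We evaluate $H_j$ only when column $j$ survives the thinning in (2.3).

**3. The confidence interval.** Take $m=(\sqrt{kn}+k^2)\ell^2$ and $\mu=m^{-1/2}$. We apply the randomized estimator to the sparser of the two regressions.

If $s\le d$, compute $\widetilde\beta$ as above, and compute $z=Xw_1^\mu$ using all $n$ rows. Set
$$\widehat\beta_1=\widetilde\beta_1+\frac{z^T(y-X\widetilde\beta)}{n},\qquad \tau=\frac{\|z\|_2}{n}. \tag{2.6}$$

If $d<s$, compute $b=b^\mu$ on the first $\lceil n/\ell\rceil$ rows, and then discard those rows. Apply Steps 1–3 to the regression of $x_1$ on $X_{-1}$, obtaining $\widetilde\gamma$. With $z=x_1-X_{-1}\widetilde\gamma$, set
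$$\widehat\beta_1=b_1+\frac{z^T(y-Xb)}{z^Tx_1},\qquad \tau=\frac{\|z\|_2}{|z^Tx_1|}. \tag{2.7}$$

There is one exception. If $m\ell^3>n$, we read the whole design and use (2.6) with $b^\mu$ in place of $\widetilde\beta$, taking $\mu=\{\ell/(sn^{3/2})\}^{1/4}$ for both vectors.

In each case, $\widehat\sigma^2$ is the mean square of the residual vector, $y-X\widetilde\beta$ or $y-Xb$. The interval is $\widehat\beta_1\pm\tau\widehat\sigma\,\Phi^{-1}(1-\alpha/2)$.

**4. Comparison with existing works.** The methods of Lee et al. (2017), Battey et al. (2018) and Zheng et al. (2021) read all $np$ entries. Subsampling methods correct a pilot fit using further observations; see Su and Wang (2024), and the preprint arXiv:2511.06070 for high-dimensional models. Theorem 3 below covers any such scheme that requests whole rows and columns, however it selects them.

Regression with limited attribute observation uses a similar cost measure, but targets prediction (Cesa-Bianchi, Shalev-Shwartz and Shamir (2011); Hazan and Koren (2012)). Without a minimum signal condition, Murata and Suzuki (2018) attain excess risk $\delta$ from about $p(s^2+s/\delta)$ entries. Fitting two $s$-sparse regressions to the accuracy $\delta=o(n^{-1/2})$ required for de-biasing again gives $ps\sqrt n$. We know of no earlier interval that improves polynomially on this count, and of no lower bound on the entries needed for a root-$n$ interval.

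Several of our tools are borrowed. The weights in (2.3) are those of Horvitz and Thompson (1952). Randomizing the accuracy with which each summand is measured is the precision sampling of Andoni, Krauthgamer and Onak (2011); see also Rhee and Glynn (2015). Here the summands involve regression coefficients, which cannot be measured from their own columns alone. Steps 2 and 3 resolve this difficulty.

The analysis of (2.2) through sparse iterates is in the spirit of Xiao and Zhang (2013). Our lower bounds draw on the weak confounders of Cai and Guo (2017), the divergence accounting of adaptive sensing (Castro (2014)), and the device of hiding $s$ signals among $s^2$ coordinates (see Collier, Comminges and Tsybakov (2017)).

## 3. Theoretical Properties

We work in the following regime.

**Condition 1.** *As $n\to\infty$, $p\ge n$ and $s=o(\sqrt n/\log p)$.*

The first result describes the randomized initial estimator. It requires no sparsity of $\Theta$.

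**Proposition 1.** *Suppose that the parameter lies in $\mathcal M(k,p)$, and that $p\ge n$, $m\ge k^2\ell$ and $m\ell=o(n)$. With probability tending to one, $\widetilde\beta$ can be computed from at most $\ell^7(pm+Nk^3)$ entries, $\|\widetilde\beta-\beta\|_0\le2k$, and $\|\widetilde\beta-\beta\|_2=o(1)$. Moreover, for any vector $a$ that may depend on the data but not on the randomization,*
$$|a^T(\widetilde\beta-\beta)|=\|a\|_{(2k)}\;O_P\Big(\frac1{\sqrt m}+\sqrt{\frac{k\ell}{n}}\Big). \tag{3.1}$$

The usual bound for a Lasso fitted to $m$ rows has $\sqrt{k\ell/m}$ in place of $1/\sqrt m$. The gain arises because the main coordinate errors of $\widetilde\beta$ have mean zero, whereas shrinkage errors can all point the same way.

**Theorem 1.** *Under Condition 1, the interval of Section 2 can be computed, with probability tending to one, within the budget*
$$Q=C\ell^{11}\,\{p+\min(nk,k^4)\}\,\big(\sqrt{kn}+k^2\big). \tag{3.2}$$
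*Uniformly over $\mathcal M(s,d)$,*
$$P\Big\{|\widehat\beta_1-\beta_1|\le\tau\widehat\sigma\,\Phi^{-1}\Big(1-\frac\alpha2\Big)\Big\}\to1-\alpha,\qquad n\tau^2\le\Theta_{11}+o_P(1).$$

The usual full-sample de-biased estimator has asymptotic variance $\sigma^2\Theta_{11}/n$, so the unread entries cost nothing in asymptotic length. Halting when the budget is exhausted affects neither conclusion.

For the lower bounds, fix $L\ge1$. Call a procedure *$L$-accurate* if its output satisfies
$$P\big(|\widehat\beta_1-\beta_1|\le L/\sqrt n\big)\ge3/4\quad\text{throughout }\mathcal M(s,d).$$
By Markov's inequality, the midpoint of any 90% interval with expected length $O(n^{-1/2})$ is $L$-accurate for some $L$. So is the estimator in Theorem 1.

**Theorem 2.** *Under Condition 1, there is a constant $c_L>0$ such that, for large $n$, the budget of every $L$-accurate procedure satisfies the following.*

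(A) *(Weak confounders).* $Q\ge c_L\,p\sqrt{kn}/\log n$.

(B) *(Dense projection). If $d\ge s^2$, then also* $Q\ge c_L\,ps^2/\log n$.

The next result shows that partial reading of rows and columns is essential.

**Theorem 3.** *Suppose that Condition 1 holds and $k\le n^{1/4}$. If an $L$-accurate procedure requests only whole rows and whole columns, in any adaptive order, then $Q\ge c_L\,pk\sqrt n/\log^2n$ for large $n$. This order is attainable up to powers of $\log p$.*

Zheng et al. (2021) assume that the rows of $\Theta$ have at most $\sqrt s$ nonzero entries. Then $k^4\le s^2\le n\le p$, so all three theorems apply with no further restriction. Up to powers of $\log p$, the necessary and sufficient budgets are as follows.

| Precision matrix | Allowed requests | Entries |
|---|---|---|
| $d=\lfloor\sqrt s\rfloor$ | Whole rows and columns | $p\,n^{1/2}s^{1/2}$ |
| $d=\lfloor\sqrt s\rfloor$ | Arbitrary | $p\,n^{1/2}s^{1/4}$ |
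| Unrestricted, with $p\ge\min(ns,s^4)$ | Arbitrary | $p(\sqrt{sn}+s^2)$ |

The last line has a transition at $s\asymp n^{1/3}$. Up to logarithms, $ps^2$ is the size of a single block at the largest split size of Zheng et al. (2021). Above the transition, that many entries are necessary, and they suffice for the entire inference, including the initial estimator.

## 4. Discussion

We have determined, up to logarithmic factors, how much of the design is needed for a root-$n$ confidence interval. The saving over subsampling comes from estimating the total effect of weak confounders without identifying most of them.

The results concern a prespecified coefficient, and they assume exact sparsity rather than capped $L_1$ sparsity. The procedure runs in polynomial time, but our optimality statements count entries only. The logarithmic factor in (3.2) is large, and we make no claim about finite sample performance. The bounds can differ polynomially when $k$ exceeds $n^{1/3}$ while $d<s^2$, or when $p<\min(nk,k^4)$. Those cases, and the case $p<n$, remain open.

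## Supplementary Material

### S1. Preliminaries

Consider $N\le p$ rows, with $\ell=o(N)$. The singular values of an $N\times r$ standard Gaussian matrix, $r\le N$, lie within $\sqrt r+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)). A union bound over supports gives, with probability at least $1-1/p$,
$$\sup_{0<\|u\|_0\le r}\Big|\Big(\frac{u^TGu}{u^T\Sigma u}\Big)^{1/2}-1\Big|\le C\sqrt{\frac{r\ell}{N}}. \tag{S.1}$$

Let $D=\lfloor c_0N/\ell\rfloor$, with $c_0$ small, and $\lambda=C_0\sqrt{\ell/N}$. By (S.1) and Gaussian and Bernstein tail bounds, the following event $\mathcal E$ has probability tending to one:

- all entries of $X$ and $y$ are at most $C\sqrt\ell$ in magnitude, and $\|y\|_2^2\le CN$;
- principal submatrices of $G$ of order at most $4D$ have eigenvalues in $[1/(2M),2M]$;
- $\|X^T\varepsilon/N\|_\infty\le\lambda$ and $\|G-\Sigma\|_{\max}\le\lambda$.

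On $\mathcal E$, if $\|u\|_0\le2D$ and $|A|\le2D$, then
$$\|(Gu)_A\|_2\le2M\|u\|_2,\qquad \|(u-\eta Gu)_A\|_2\le q\|u\|_2. \tag{S.2}$$

**Lemma 1.** *Let $\mu\le1$ and $\ell/(N\mu^2)\to0$. On $\mathcal E$, for large $n$, the following hold for (2.2) with $f\in\{X^Ty/N,e_1,\dots,e_p\}$.*

(a) *All iterates satisfy $\|u_t\|_2\le C$ and $\|u_t\|_0\le C\mu^{-2}$. Moreover,*
$$\|f-Gu_T\|_\infty\le\mu+p^{-3},\qquad u_T^T(f-Gu_T)\ge\mu\|u_T\|_1-p^{-3}.$$

(b) *If $\|\beta\|_0\le r$, with $1\le r\le D$, then $\|b^\mu-\beta\|_2\le C\sqrt r\mu$ and $\|b^\mu-\beta\|_1\le Cr\mu$.*

(c) *Suppose that $\lceil C\ell^2\mu^{-2}\rceil$ rows are drawn uniformly with replacement and read. With probability at least $1-1/p$, each of $b^\mu,w_1^\mu,\dots,w_p^\mu$ can then be computed exactly by reading at most $C\ell\mu^{-2}$ columns, which include its support.*

*Proof.* (a) On $\mathcal E$, we have $\|f_A\|_2\le C'$ whenever $|A|\le D$. Put $R_0=\eta C'/(1-q)$. If $u_t$ is $D$-sparse with norm at most $R_0$, then (S.2) gives
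$$\|\{u_t+\eta(f-Gu_t)\}_A\|_2\le qR_0+\eta C'=R_0\qquad(|A|\le D).$$
Because $R_0^2/(\eta\mu)^2<D$, at most $R_0^2/(\eta\mu)^2$ coordinates survive thresholding, and $\|u_{t+1}\|_2\le R_0$. The first claim follows by induction.

Soft thresholding is coordinatewise 1-Lipschitz. Applying (S.2) with $A$ the support of $u_{t+1}-u_t$ gives $\|u_{t+1}-u_t\|_2\le q\|u_t-u_{t-1}\|_2$. Hence $\|u_{T+1}-u_T\|_2\le R_0p^{-10}$. Also,
$$f-Gu_T=\mu\zeta+\eta^{-1}(u_{T+1}-u_T),$$
where $\zeta$ is a subgradient of the $L_1$-norm at $u_{T+1}$. The two remaining inequalities follow.

(b) Let $h=\beta-b^\mu$, and let $A$ be the support of $\beta$. We have $Gh=(f-Gb^\mu)-X^T\varepsilon/N$, $\lambda\le\mu/2$ and $\mu^2\ge1/p$. By (a),
$$\frac{\|h\|_2^2}{2M}\le h^TGh\le\mu\big(\|\beta\|_1-\|b^\mu\|_1\big)+\frac\mu2\|h\|_1+\mu^2\le\frac{3\mu}2\|h_A\|_1-\frac\mu2\|h_{A^c}\|_1+\mu^2.$$
Both bounds follow from $\|h_A\|_1\le\sqrt r\|h\|_2$.

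(c) Apart from a known term, $(f-Gu_t)_j$ is the mean of $X_{ij}v_i$ over rows $i$, where $v=y-Xu_t$ or $v=-Xu_t$. These summands have mean square at most $C\ell$. They are bounded by $C\ell/\mu$, because $\|u_t\|_1\le C/\mu$.

The exact iterates do not depend on the drawn rows. Bernstein's inequality and a union bound over $f$, $t$ and $j$ therefore show that all subsample estimates are within $\mu/3$ of their targets, with the stated probability.

At each step, read the columns whose estimates have magnitude at least $2\mu/3$. This includes every column that can enter the support, since entry requires $|(f-Gu_t)_j|>\mu$. The step can therefore be performed exactly. Every column so read has $|(f-Gu_t)_j|\ge\mu/3$. There are at most $C\mu^{-2}$ such columns, because $\|f-Gu_t\|_{(D)}\le C$. $\square$

### S2. Proof of Proposition 1

The assumptions imply $m\ell=o(N)$. Thus Lemma 1 applies at the levels $m^{-1/2}$ and $\nu$. We also have $2k\le D$ and $\theta\le Cm^{-1/2}$.

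Given $X$, the variable $(w_j^\nu)^Tg(\beta)$ is centered normal with variance $\sigma^2(w_j^\nu)^TGw_j^\nu/N$. This is at most $C/N$ under the eigenvalue bounds in $\mathcal E$. For large $C_0$, we may therefore add
$$\max_j|(w_j^\nu)^Tg(\beta)|\le\lambda \tag{S.3}$$
to $\mathcal E$. We now fix data in $\mathcal E$, so that all probabilities refer to the randomization.

Let $h=\beta-b^0$. Since $b^0$ is a best $k$-sparse approximation of $b^\mu$, the vector $h$ is $2k$-sparse and $\|h\|_2\le2\|b^\mu-\beta\|_2\le C\sqrt{k/m}$. We will show that each execution of Step 2 starts with
$$\|H-h\|_\infty\le\epsilon. \tag{S.4}$$
This holds initially.

*One run.* Assume (S.4). Then $S\subseteq\operatorname{supp}(h)$, and $|h_j|\le2\epsilon$ outside $S$. In particular, every $u_t-\beta$ in (2.4) is supported in $\operatorname{supp}(h)$.

Let $\bar u$ agree with $b^0$ outside $S$ and satisfy $g(\bar u)_S=0$. Then $(\beta-\bar u)_{S^c}=h_{S^c}$ and
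$$(\beta-\bar u)_S=-G_{SS}^{-1}\{g(\beta)_S+G_{SS^c}h_{S^c}\}.$$
By (S.2),
$$\|\bar u-\beta\|_2\le C\big(\sqrt k\lambda+\|h_{S^c}\|_2\big)\le C\sqrt k\,\min\big(\epsilon+\theta,\ m^{-1/2}\big). \tag{S.5}$$

Write $\widetilde g(u_t)_S=g(u_t)_S+\chi_t+\xi_t$, where $\chi_{t,j}=-g_j(u_t)I\{|g_j(u_t)|<\theta\}$. Then $\|\chi_t\|_2\le\sqrt{2k}\,\theta$. By (2.3), the coordinates of $\xi_t$ are independent and centered given the past. They have variance at most $1/m$ and magnitude at most $1/(m\theta)\le\sqrt{k/m}$.

With $B=I-\eta G_{SS}$, we have $\|B\|\le q$ and
$$(u_t-\bar u)_S=B^t(b^0-\bar u)_S+\eta\sum_{r<t}B^{t-1-r}\chi_r+\eta\sum_{r<t}B^{t-1-r}\xi_r.$$
The first term has norm at most $Cq^t\sqrt{k/m}$, and the second at most $C\sqrt k\theta$. The third is a sum of martingale differences. Its covariance matrix is at most $CI/m$, and its norm never exceeds $Ck/\sqrt m$. Together with (S.5), these bounds give
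$$\|u_t-\beta\|_2\le\frac{Ck}{\sqrt m}=o(1),\qquad E\|u_t-\beta\|_2^2\le\frac{Ck}{m}, \tag{S.6}$$
and, for every fixed $a$,
$$E|a^T(u_T-\beta)|^2\le Ck(\epsilon+\theta)^2\|a\|_{(2k)}^2. \tag{S.7}$$
In (S.7), we used $1/m\le k\theta^2$.

*The induction.* For each $j$,
$$u_{T,j}+(w_j^\nu)^Tg(u_T)-\beta_j=(e_j-Gw_j^\nu)^T(u_T-\beta)+(w_j^\nu)^Tg(\beta).$$
Lemma 1(a) gives $\|e_j-Gw_j^\nu\|_{(2k)}^2\le8c_1^2/k$. Choose $c_1$ so small that, by (S.7), the first term on the right has magnitude at most $(\epsilon+\theta)/4$ with probability at least $0.9$.

By (S.3) and Hoeffding's inequality for the $R$ runs, the vector defined in (2.5) satisfies
$$\|H-h\|_\infty\le\frac{\epsilon+\theta}4+\lambda$$
with probability at least $1-1/p$. Here $\epsilon$ is the value before halving. The right side is at most $\epsilon/2$ when $\epsilon>2\theta$, so (S.4) is preserved.

There are $O(\ell)$ rounds. In the last one, $\epsilon\le2\theta$, and $k\theta^2\le C(1/m+k\ell/n)$. Thus (S.7) proves (3.1). The claims about sparsity and $L_2$ error follow from the support property and (S.6).

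*Entries read.* Consider one evaluation of $\widetilde g(u)_S$. The columns in the support of $u$ have already been read, so $v=y-Xu$ is known. For each $j$, draw $\lceil C\ell^2t_j^{-2}\rceil$ rows with probabilities proportional to $|v_i|$, and average
$$X_{ij}\operatorname{sgn}(v_i)\|v\|_1/N.$$
These variables have mean $g_j(u)$ and are bounded by $C\sqrt\ell$. By Hoeffding's inequality, all $p$ averages are within $t_j/3$ of their means with probability at least $1-1/p$. Because $Et_j^{-2}\le m(1+\log k)$, this reads $O(pm\ell^3)$ entries in expectation.

Flag column $j$ if its average has magnitude at least $2t_j/3$. Every column with $\widetilde g_j(u)\ne0$ is flagged. Read each flagged column on all $N$ rows, and compute $g_j(u)$ and $H_j$ exactly. Computing $H_j$ requires only $w_j^\nu$, the columns in its support, and the stored endpoints of the preceding round. By Lemma 1(c), it costs $O(N\ell k^2)$ entries.

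It remains to count flagged columns. Each satisfies $|g_j(u)|\ge t_j/3$, an event of probability at most
$$9m\,g_j(u)^2\,I\{j\in A\},\qquad A=\{j:|g_j(u)|\ge\theta/3\}.$$
For $j\in A$, we have $|\{G(\beta-u)\}_j|\ge|g_j(u)|/2\ge\lambda$. Because $D\lambda^2$ is bounded away from zero, (S.2) and the first part of (S.6) imply $|A|<D$. Applying (S.2) again gives
$$\sum_{j\in A}g_j(u)^2\le16M^2\|u-\beta\|_2^2.$$
By the second part of (S.6), the expected number of flagged columns is $O(k)$.

There are $O(\ell^3)$ evaluations in total. Step 1 and the shared rows of Lemma 1(c) cost $O(pm\ell^2)$. Hence the expected cost, up to the first failure of any event above, is $O\{\ell^6(pm+Nk^3)\}$. The total failure probability is $O(\ell^3/p)$. Markov's inequality completes the proof. $\square$

### S3. Proof of Theorem 1

If $m\ell^3>n$, reading all $np$ entries is within the budget. Otherwise, Proposition 1 applies. The budget then follows from that proposition, Lemma 1(c), and
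$$Nk^3\le2\ell^4\min(nk,k^4)\big(\sqrt{kn}+k^2\big).$$

*The estimator (2.6).* Write $w=w_1^\mu$ and $G=X^TX/n$. Then
$$\widehat\beta_1-\beta_1=\frac{z^T\varepsilon}{n}+(e_1-Gw)^T(\widetilde\beta-\beta).$$
Given $X$, the first term is exactly $N(0,\sigma^2\tau^2)$. The vector $e_1-Gw$ is a function of the data alone, and $\|e_1-Gw\|_{(2k)}\le C\sqrt{k/m}$. By (3.1), the second term is
$$O_P\Big(\frac{\sqrt k}{m}+k\sqrt{\frac{\ell}{mn}}\Big)=o_P(n^{-1/2}). \tag{S.8}$$
In the exceptional case, $\ell/n=o(\mu^2)$ and $s\mu^2=o(n^{-1/2})$. Lemma 1 then bounds the second term by $Cs\mu^2$, with the same conclusion.

Next, $n\tau^2=w^TGw$. The Cauchy–Schwarz inequality and $(Gw)_1\ge1-2\mu$ show that this is bounded away from zero. By Lemma 1(a),
$$w^TGw\le e_1^Tw+p^{-3}\le(\Theta_{11}\,w^T\Sigma w)^{1/2}+p^{-3}.$$
Since $\|w\|_0=o(n/\ell)$, (S.1) gives $w^T\Sigma w=\{1+o_P(1)\}w^TGw$. Hence $n\tau^2\le\Theta_{11}+o_P(1)$.

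*The estimator (2.7).* Here $k=d$. Let $h=\beta-b$, and let $G_1$ be the Gram matrix of the discarded rows. Lemma 1 applies to those rows because $m\ell^2=o(n)$ and $s\ell^2=o(n)$. With probability tending to one,
$$\|h\|_2\le C\sqrt{s/m}=o(1),\qquad \|h\|_1\le Cs\mu,\qquad \|G_1h\|_\infty\le3\mu.$$

Let $X$, $\varepsilon$ and $G$ now refer to the remaining $n'\sim n$ rows. Both $G_1$ and $G$ are within $C\ell/\sqrt n$ of $\Sigma$ entrywise. Since $s\ell=o(\sqrt n)$, we obtain $\|\Sigma h\|_\infty\le4\mu$ and $\|Gh\|_\infty\le4\mu$. Consequently,
$$|h_1|\le\|\Theta e_1\|_1\|\Sigma h\|_\infty\le4M\sqrt k\,\mu.$$

Write $x_1=X_{-1}\gamma+z^*$. Then $\|\gamma\|_0\le k$, and $z^*\sim N(0,\Theta_{11}^{-1}I)$ is independent of $(X_{-1},\varepsilon,h)$. Proposition 1 applies to this regression with $M^2$ in place of $M$.

Put $\Delta=\widetilde\gamma-\gamma$. Direct expansion gives
$$(z^Tx_1)(\widehat\beta_1-\beta_1)=z^{*T}\varepsilon+z^{*T}X_{-1}h_{-1}-n'a^T\Delta,$$
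where $a=(X^T\varepsilon/n'+Gh-h_1Ge_1)_{-1}$. This vector is a function of the data alone. The preceding bounds and (S.2) give $\|a\|_{(2k)}\le C\sqrt{k/m}$. Thus $a^T\Delta$ satisfies (S.8).

By independence, $z^{*T}X_{-1}h_{-1}=O_P(\sqrt n\|h\|_2)=o_P(\sqrt n)$, and $z^{*T}\varepsilon/(\sigma\|z^*\|_2)$ is standard normal. Finally, $\|z-z^*\|_2=o_P(\sqrt n)$. Both $z^Tx_1/n$ and $\|z\|_2^2/n$ therefore equal $\Theta_{11}^{-1}+o_P(1)$, so $n\tau^2=\Theta_{11}+o_P(1)$.

In all cases, $(\widehat\beta_1-\beta_1)/(\sigma\tau)$ is asymptotically standard normal. The error of the initial estimator is $o(n/\ell)$-sparse with norm $o_P(1)$, so (S.1) gives $\widehat\sigma/\sigma\to1$ in probability. The coverage statement follows. $\square$

### S4. Proof of Theorem 2

*A family of models.* For vectors $a,b$ indexed by $j=2,\dots,p$, let
$$x_j=a_jx_1+b_jy+\xi_j, \tag{S.9}$$
where $x_1,y,\xi_2,\dots,\xi_p$ are independent $N(0,I_n)$ vectors. Completing the square in $y$ shows that (2.1) holds with
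$$\sigma^2=(1+\|b\|_2^2)^{-1},\qquad \beta_j=\sigma^2b_j\ \ (j\ge2),\qquad \beta_1=-\sigma^2a^Tb.$$

Suppose that $\|a\|_2,\|b\|_2\le1$. A row of $(y,X)$ is then a standard normal vector multiplied by $I+F$, where $F^2=0$ and $\|F\|\le\sqrt2$. Hence the eigenvalues of $\Sigma$ lie in $[1/6,6]$. Also, $\sigma^2\ge1/2$, $\|\beta\|_2\le\sqrt2$, and columns with $a_j=b_j=0$ are independent of all others. The model therefore lies in $\mathcal M(s,d)$ if
$$\|b\|_0\le s-1,\qquad |\operatorname{supp}(a)\cup\operatorname{supp}(b)|\le d-1.$$

The law of $(x_1,y)$ does not depend on $(a,b)$. With probability tending to one, all their squared entries are at most $4\log n$, and $\|y\|_2^2\le2n$. We condition on such values and on the randomization. Removing this conditioning adds $o(1)$ to the upper bounds below on success probabilities and total variation distances.

*Information in one column.* Put $m=Q/p$, and let $I_j$ be the set of rows read in column $j$. The likelihood of the transcript of requests and answers is a product over columns. Shifting the mean of column $j$ by $v$ multiplies it by
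$$\Lambda_j(v)=\exp\Big\{\sum_{i\in I_j}\big(v_i\xi_{ij}-v_i^2/2\big)\Big\}.$$
This is the terminal value of a martingale with mean one. With $V_j=\sum_{i\in I_j}v_i^2$, the corresponding Kullback–Leibler divergence is $EV_j/2$. If $V_j\le V$ always, the identity $\Lambda_j(v)^r=\Lambda_j(rv)e^{r(r-1)V_j/2}$ gives
$$E\Lambda_j(v)^r\le e^{r(r-1)V/2}\qquad(r\ge1). \tag{S.10}$$

In our priors, the pairs $(a_j,b_j)$ are independent, and each is zero with probability at least $1/2$. Let $P_{j,0}$ be the joint law of the transcript and the other pairs, given $(a_j,b_j)=(0,0)$. Let $\mathrm{TV}_j$ be its total variation distance from the same law when $(a_j,b_j)$ is instead a fixed point of $[-\delta,\delta]^2$.

Since $\sum_j|I_j|\le Q$, Pinsker's and Jensen's inequalities give
$$\frac1{p-1}\sum_jE_{j,0}|I_j|\le4m,\qquad \frac1{p-1}\sum_j\mathrm{TV}_j\le4\delta\sqrt{m\log n}. \tag{S.11}$$
In the rest of the proofs, $c$ is a sufficiently small constant depending on $L$.

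*Part (A).* Suppose that $m\le c\sqrt{kn}/\log n$. First, let $k\ge k_0$, a large absolute constant. Include each column in a set $J$ independently, with probability $k/\{2(p-1)\}$. For $j\in J$, put
$$(a_j,b_j)=(\omega_j\delta,\delta),\qquad \delta^2=\frac{B_0L}{\sqrt{kn}},$$
where the $\omega_j$ are independent uniform signs and $B_0$ is a large absolute constant. The other pairs are zero. With probability at least $0.99$, we have $k/4\le|J|\le k-1$. The model then lies in $\mathcal M(s,d)$.

Given $J$ and the transcript, the signs are independent, because the likelihood factorizes. Let $\bar\omega_j$ be their posterior means. Then $E(|\bar\omega_j|\mid j\in J)$ is the total variation distance between the laws of $J$ and the transcript under $\omega_j=1$ and $\omega_j=-1$. By the triangle inequality and (S.11),
$$E\sum_{j\in J}|\bar\omega_j|\le4k\delta\sqrt{m\log n}\le4k\sqrt{cB_0L}.$$
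For small $c$, with probability at least $0.99$, at most $k/8$ of these means exceed $1/2$ in magnitude. On the two events, the posterior variance of $W=\sum_{j\in J}\omega_j$ is at least $3k/32$.

Now $\beta_1=-\sigma^2\delta^2W$, and $\sigma^2\ge1/2$ is determined by $J$. Accuracy requires $W$ to lie in an interval of length at most $4\sqrt k/B_0$, determined by $J$ and the transcript. By the Berry–Esseen theorem, its posterior probability is at most $C(B_0^{-1}+k^{-1/2})$, which is at most $1/4$ for large $B_0$ and $k_0$.

The overall success probability is thus at most $0.27+o(1)$. An $L$-accurate procedure succeeds with probability at least $0.99\times3/4$, a contradiction.

If $k<k_0$, compare $a=b=0$ with the model in which one uniformly chosen column has $a_j=b_j=\delta$, where $\delta^2=5L/\sqrt n$. The values of $\beta_1$ differ by more than $2L/\sqrt n$, so accuracy requires total variation distance at least $1/2$. For small $c$, this contradicts (S.11), applied with all pairs equal to zero.

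*Part (B).* By (A), we may assume that $s$ exceeds a large constant depending on $L$. Suppose that $m\le cs^2/\log n$. Put
$$\delta=\frac{20L}{s},\qquad \kappa=s\delta^2\le\frac12.$$
Include each column in $J$ independently, with probability $1/\{2\delta^2(p-1)\}$, and set $a_j=\delta I\{j\in J\}$. Under $P_0$, let $b=0$. Under $P_1$, each $j\in J$ independently receives $b_j=n^{-1/2}$ with probability $\kappa$, and all other $b_j$ are zero.

Under either prior, the model lies in $\mathcal M(s,d)$ with probability at least $0.99$. Under $P_1$, we may include $\|b\|_0\ge s/4$ in this event, which gives $|\beta_1|\ge2.5L/\sqrt n$. Under $P_0$, $\beta_1=0$. Accuracy therefore requires total variation distance at least $0.48$.

Append $J$ to the transcript, which can only increase the distance. With $v=y/\sqrt n$ and $\Lambda_j=\Lambda_j(v)$, the likelihood ratio is $\prod_{j\in J}\{1+\kappa(\Lambda_j-1)\}$. We have $E_0(\Lambda_j\mid J)=1$, and $-\log(1+t)\le-t+t^2$ for $t\ge-1/2$. Thus
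$$\mathrm{KL}(P_0,P_1)\le\kappa^2E_0\sum_{j\in J}(\Lambda_j-1)^2.$$

Here $V_j\le2$. Conditionally on $j\in J$, the Cauchy–Schwarz inequality and (S.10) give
$$E_0(\Lambda_j-1)^2=E_0\big\{\Lambda_j(2v)(e^{V_j}-1)\big\}\le C(E_0V_j)^{1/2}.$$
Moreover, $E_0(V_j\mid j\in J)\le E_{j,0}V_j+2\mathrm{TV}_j$. By (S.11), the average of this quantity over $j$ is at most
$$C\Big(\frac{m\log n}{n}+\delta\sqrt{m\log n}\Big)\le C(c+L\sqrt c).$$
Since $\kappa^2E|J|=200L^2$, Jensen's inequality yields
$$\mathrm{KL}(P_0,P_1)\le CL^2(c+L\sqrt c)^{1/2}.$$
For small $c$, Pinsker's inequality gives a contradiction. $\square$

### S5. Proof of Theorem 3

For bounded $k$, the lower bound follows from Theorem 2(A). Let $k$ be large, and suppose that $m=Q/p\le ck\sqrt n/\log^2n$. The procedure requests at most $2m$ rows and at most $Q/n$ columns.

We use (S.9), with the same conditioning. Under $P_0$, let $a=b=0$. Under $P_1$, each column independently receives $a_j=b_j=\delta$ with probability $\rho$, where
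$$\rho=\frac{k}{2(p-1)},\qquad \delta^2=\frac{20L}{k\sqrt n}.$$
With $P_1$-probability at least $0.99$, the model lies in $\mathcal M(s,d)$ and $|\beta_1|\ge2.5L/\sqrt n$. It therefore suffices to show that $\mathrm{KL}(P_0,P_1)\to0$.

The likelihood ratio is $\prod_j(1-\rho+\rho\Lambda_j)$, where $\Lambda_j=\Lambda_j\{\delta(x_1+y)\}$. Let $F_j$ be the event that column $j$ is requested as a whole. Let $\Lambda_j^\circ$ be the same martingale, stopped just before that request if it occurs. Outside $F_j$ the two agree, and on $F_j$ we have $-\log(1-\rho+\rho\Lambda_j)\le2\rho$. Hence
$$-\log(1-\rho+\rho\Lambda_j)\le-\log(1-\rho+\rho\Lambda_j^\circ)+\rho(2+\Lambda_j^\circ)I_{F_j}.$$

The stopped martingale involves at most $2m$ entries. It satisfies (S.10) with $V=32m\delta^2\log n$, which is at most $1/\log n$ for small $c$. As in the proof of Theorem 2(B), the first term on the right has expectation at most $\rho^2(e^V-1)$. Taking $r=\log n$ in (S.10) also gives
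$$E_0\big[\Lambda_j^\circ I\{\Lambda_j^\circ>e^3\}\big]\le e^3n^{-5/2}.$$
Summing over $j$ and using $\sum_jI_{F_j}\le Q/n$, we obtain
$$\mathrm{KL}(P_0,P_1)\le C\Big(\frac{k^2}{p}+\frac{km}{n}+\frac{k}{n^{5/2}}\Big)\to0,$$
because $k\le n^{1/4}$. This proves the lower bound.

For attainability, take $m=k\sqrt n\,\ell^2$ in Section 2, and stop the randomized estimator after Step 1. Its error is $2k$-sparse with norm $O_P(\sqrt{k/m})$. In Section S3, the remainder (S.8) is then replaced by $O_P(k/m)=o_P(n^{-1/2})$, and the rest of the argument is unchanged. By Lemma 1(c), this procedure needs only $O(m\ell^3)$ whole rows and columns. $\square$
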